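# WHEN DOES A CERTIFIED RATCHET HOLD? EXACT THRESHOLDS FOR CHAINS OF WINSORIZED COMMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A supervisor of an adaptive filter may promote a candidate once paired measurements show that it beats the incumbent by a margin $\gamma$ in mean log-energy ratio, clipped at $\pm c$. We ask whether such promotions add up. We assume a stationary environment and correct verdicts, and let a filter's log-energy be any bounded function of the environment and of private noise. There is then an exact threshold $\gamma^*=c(1-2w)$, where $w\le 1/4$ is an isoperimetric width of the joint law of the paired measurements. Below it, a bounded number of promotions leads from any log-energy profile to any other. Above it, the number of promotions is at most linear in the dynamic range. The ratio $\gamma^*/c$ is $1/2$ for independent measurements, $1-\alpha/2$ when a nonatomic environment is redrawn with probability $\alpha$, and $1-\arccos(\rho)/\pi$ for a Gaussian environment with correlation $\rho\in[0,1)$. This extends the classical $3/4$ bound for nontransitive dice to dependent rolls. For bounded independent $X,Y$ we also prove
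$$\mathbb E\,\mathrm{clip}(X-Y,\pm c)\le\max\{c/2,\ h(X)-h(Y)\},$$
where $h$ is Huber's location with clip $3c/4$, and no other clip works. Just above the threshold, each promotion therefore lowers a fixed statistic by the *full* margin. The same holds in the redraw model and, averaged over a fixed number of promotions, in Gaussian environments with $\rho\ge0.96$.

## 1 INTRODUCTION

Evidence-Gated Adaptation (EGA; Anonymous, 2027) supervises an active noise controller by keeping a trusted filter, the anchor. A candidate replaces the anchor after a trial that measures the two filters on nearby intervals. The trial tests whether their log-energy ratio, clipped at $\pm c$, favors the candidate by more than $\gamma$ on average. The authors call this mechanism a ratchet. They certify each commit separately, and list a bound on the number of commits among the steps that a cumulative guarantee would need.

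Suppose that no trial ever errs and the plant never changes. Does the ratchet then move in one direction? Without clipping it does, because mean log-energies telescope. With clipping, each commit can conceal a large loss on a different part of the environment.

The answer depends on $\gamma/c$ and on the dependence between the two measurements. Close pairing is intended to reduce variance, but it also makes concealment cheaper. Independent measurements give the lowest possible threshold.

**Contributions.** All results use the stationary model of Sec. 3. *(1) An exact threshold.* For every pairing law, chains of correct commits can go anywhere when $\gamma<\gamma^*$ and cannot cycle when $\gamma>\gamma^*$ (Thm. 1). We compute $\gamma^*$ for independent, redraw and Gaussian pairing (Prop. 1). *(2) Dice with dependent rolls.* The supremum winning probability of a cycle of dice is $1-w$. For Gaussian rolls with correlation $\rho\in[0,1)$ it is $1-\arccos(\rho)/2\pi$ (Cor. 1). *(3) Full progress above the threshold.* A sharp inequality turns the pairwise score into a decrease of Huber's location under independent pairing, redraw pairing, and Gaussian pairing with $\rho\ge0.96$ (Thm. 2). In the first two cases a dynamic range $R$ allows at most $R/\gamma$ commits, just as without clipping. *(4) An instance.* On a linear plant without sensor noise or saturation, four correct commits at EGA's constants lead from the passive filter to an arbitrarily loud one (Prop. 2).

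## 2 RELATED WORK

**Nontransitive dice.** Independent random variables can beat one another in a cycle with any probability below $3/4$, and no higher (Usiskin, 1964; Trybuła, 1965). For cycles of length $n$ the optimum is $1-1/(4\cos^2(\pi/(n+2)))$ (see Komisarski, 2021; Vuksanovic & Hildebrand, 2020). The construction in Thm. 1(a) adapts the two-valued dice of this literature, and Prop. 2 uses Efron's dice (Gardner, 1970). De Meyer et al. (2007) study triples whose *values* are coupled by a fixed copula. Here the *environments* are coupled, and each die is an arbitrary function of its environment. We have not found the resulting threshold, its Gaussian value, or Thm. 2 in earlier work.

**Sequences of pairwise decisions.** McKelvey (1976) showed that a sequence of majority votes can lead almost anywhere. Lumley & Gillen (2016) relate transitivity of two-sample tests to comparison of a scalar summary. Thm. 2 supplies such a summary for a nontransitive comparison once its margin is large. Sawin and Tao bound the length of a sequence of finitely valued variables in which each term beats *all* earlier ones (see Fox et al., 2025, Prop. 1.6). A commit faces only its predecessor.

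**Isoperimetry and robust location.** Our width resembles search numbers of graphs under slowly spreading contamination (Bernshteyn & Lee, 2022). Bounding such numbers at a set of half measure is a known device (Brass et al., 2009). For Gaussian environments we use Borell's inequality (Borell, 1985) and the rotation argument of Kindler & O'Donnell (2012). The location functional is due to Huber (1964).

## 3 CHAINS OF COMMITS

**Pairing.** A comparison measures the incumbent in an environment state $\xi\in\Omega$ and the challenger in a state $\xi'$. The *pairing law* $Q$ is the law of $(\xi,\xi')$, and both of its marginals equal $\mu$. The two measurements also receive private noises $U,U'$, uniform on $[0,1]$ and independent of each other and of the states. We use three examples.

- *Independent:* $Q=\mu\otimes\mu$.
- *Redraw at rate $\alpha\in(0,1]$:* $\mu$ is nonatomic, and $\xi'$ is a fresh draw with probability $\alpha$ and equals $\xi$ otherwise.
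- *Gaussian:* $\xi,\xi'$ are standard normal in $\mathbb R^d$ with $\mathbb E\,\xi'\xi^\top=\rho I$, where $\rho\in[0,1)$. We write $\theta=\arccos\rho$.

**Profiles and scores.** A *profile* is a bounded measurable function on $\Omega\times[0,1]$. It represents a filter's log-energy on a measured block. We write $X=X(\xi,U)$ and $X'=X(\xi',U')$, and $\inf X,\sup X$ denote essential bounds. With $\psi_c(z)=\mathrm{clip}(z,\pm c)$, the score of a challenger $Y$ against an incumbent $X$ is
$$M(X,Y)=\mathbb E\,\psi_c(X-Y').$$

Fix $0<\gamma\le c$. A *$\gamma$-chain* is a sequence $X_0,\dots,X_n$ with $M(X_i,X_{i+1})\ge\gamma$ for all $i<n$. It is a *cycle* if $n\ge1$ and $X_n=X_0$. It has *range* $R$ if all its profiles take values in one interval of length $R$.

**From trials to chains.** Suppose each bet of a trial uses a fresh pair with law $Q$ and multiplies the wealth by $1+\eta(\psi_c(X-Y')-\gamma)$, with $0\le\eta\le1/(c+\gamma)$. Let trial $j$ commit when its wealth reaches $1/\delta_j$, where $\sum_j\delta_j\le\delta$. By Ville's inequality, with probability at least $1-\delta$ every commit has score above $\gamma$. The anchors between two resets then form a $\gamma$-chain.

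## 4 SWEEPS

To undo the progress of earlier commits, a proposer must raise the profile on every state. Clipping charges the same amount for every sufficiently large rise. The proposer's task is therefore to cover $\Omega$ gradually, keeping a small boundary between the raised states and the rest.

**Definition 1.** A *sweep* is a sequence of measurable functions $f_0,\dots,f_n:\Omega\to[0,1]$ with $f_0=0$ and $f_n=1$ almost everywhere. Its *cost* is
$$\max_{i<n}\ \mathbb E\big[(1-f_i(\xi))\,f_{i+1}(\xi')\big].$$
The *width* $w=w(Q)$ is the infimum of the costs of all sweeps. Set $\gamma^*=c(1-2w)$.

**Proposition 1 (Widths).** *Every pairing law has $w\le1/4$. The width is $1/4$ for independent pairing, $\alpha/4$ for redraw pairing, and $\theta/2\pi$ for Gaussian pairing.*

## 5 THEORY

Proofs are in App. A.

**Theorem 1 (Threshold).** *Fix any pairing law.*

*(a) If $\gamma<\gamma^*$, there is an $n$, depending only on $Q$ and $\gamma/c$, such that any two profiles are joined by a $\gamma$-chain of $n$ commits.*

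*(b) If $\gamma>\gamma^*$, put $v=(\gamma-\gamma^*)/(2w)>0$. Every $\gamma$-chain satisfies*
$$\inf X_n\le\sup X_0+c-nv.$$
*In particular there are no cycles, and a chain of range $R$ has at most $(R+c)/v$ commits.*

**Corollary 1 (Dependent dice).** *Over all cycles of profiles, of any length,*
$$\sup\ \min_i\ \mathbb P(X_i>X'_{i+1})=1-w.$$

**Remark (other scores).** Replace $\psi_c$ by any continuous, odd, nondecreasing function with supremum $c$. Cycles still exist for $\gamma<\gamma^*$ and not for $\gamma>\gamma^*$ (App. A.3). A smoother clip does not help.

### 5.1 Progress above the threshold

The rate $v$ tends to zero at the threshold, which might suggest a gradual transition. For the pairings below, the true rate is already $\gamma$.

For $k>0$, the *Huber location* $h_k(X)$ is the midpoint of the interval of solutions $h$ of $\mathbb E\,\psi_k(X-h)=0$. It depends only on the law of $X$, commutes with translations, and lies in $[\inf X,\sup X]$.

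**Theorem 2 (Full progress).**

*(a) Suppose $Q\ge\alpha\,\mu\otimes\mu$ with $\alpha\in(0,1]$, and put $k=(1-\alpha/4)c$. For all profiles $X,Y$,*
$$M(X,Y)\le\max\big\{c(1-\alpha/2),\ h_k(X)-h_k(Y)\big\}.\tag{1}$$
*For independent pairing ($\alpha=1$), inequality (1) is false for every $k\ne3c/4$.*

*(b) Under Gaussian pairing, suppose an integer $n$ satisfies $\pi/2\le n\theta\le7\pi/12$. Such an $n$ exists whenever $\rho\ge0.96$. Put $k=(1-n\theta/2\pi)c$. For all profiles $X_0,\dots,X_n$,*
$$\frac1n\sum_{i<n}M(X_i,X_{i+1})\le\max\Big\{c\Big(1-\frac\theta\pi\Big),\ \frac{h_k(X_0)-h_k(X_n)}{n}\Big\}.\tag{2}$$

*(c) For every $\rho\in[0,1)$, inequality (2) holds with $n=\lceil\pi/2\theta\rceil$ and $k=3c/4$ if its first term is replaced by $c(1-1/(2n))$.*

For independent and redraw pairing, the first term of (1) is exactly $\gamma^*$. So is the first term of (2) in case (b). Below the threshold, a chain can end anywhere. Above it, each commit lowers $h_k$ by at least $\gamma$ in case (a), and each run of $n$ commits lowers it by at least $n\gamma$ in case (b).

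A chain of range $R$ therefore has at most $R/\gamma$ commits in case (a), and at most $R/\gamma+n-1$ in case (b). Constant profiles attain $\lfloor R/\gamma\rfloor$.

EGA averages its statistic over $m$ blocks. If all blocks have the same profile, the results apply as stated. Otherwise the block index acts as a state shared by both measurements.

**Corollary 2 (Block means).** *Let each of $m$ blocks carry its own profile, and average the $m$ scores. Under redraw pairing the threshold is $c(1-\alpha/(2m))$. Above it, each commit lowers the average of the $m$ Huber locations, taken with $k=(1-\alpha/4)c$, by at least $\gamma$.*

**Remark (EGA's constants).** EGA uses $c=2$ and $\gamma=0.5$. Since $\gamma^*\ge c/2$, this margin is below the threshold for every pairing law. With independent measurements and identical blocks, any $\gamma>1$ would give full progress. With redraw rate $\alpha=0.05$, the threshold is $1.95$.

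**What is not claimed.** These results are consistent with EGA's per-commit certificate, which makes no assertion about chains. They address the number and direction of commits. They do not bound cumulative harm, and they say nothing about the power of a trial with a fixed budget of bets.

## 6 AN INSTANCE ON THE PLANT

Profiles of the required kind occur in the feedforward plant $e=P*x+S*(W*x)$, taken without sensor noise or saturation. Let $P$ and $S$ be unit impulses. In each 256-sample interval, $x$ is a unit tone of frequency $\omega_j=2\pi j/32$. The index $j\in\{1,2,3,4\}$ is drawn independently for each interval, with probabilities $\frac13,\frac16,\frac16,\frac13$. Measurements use 32-sample blocks, and the first block of each interval is discarded.

**Proposition 2.** *For each $D\ge0$ there are 8-tap filters $W_0=0,W_1,\dots,W_4$ such that each has score $c/3$ against its predecessor, and $W_4$ produces $e^D$ times the passive energy on every measured block.*

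*Proof.* Put $X_i(j)=-ic+(4c+D)\mathbf 1\{j\le i\}$, so that $X_0=0$ and $X_4=D$. Interpolation at the eight distinct points $e^{\pm\mathrm i\omega_j}$ gives a real 8-tap filter with $1+\widehat W_i(\omega_j)=e^{X_i(j)/2}$. A measured block contains whole periods, so its energy is $16e^{X_i(j)}$ whatever the phase.

The clipped difference $\psi_c(X_i(j)-X_{i+1}(j'))$ equals $-c$ when $j>i$ and $j'\le i+1$, and equals $c$ otherwise. For $i=0,1,2,3$ that event has probability $1\cdot\frac13$, $\frac23\cdot\frac12$, $\frac12\cdot\frac23$ and $\frac13\cdot1$. Each score is therefore $c/3$. ∎

At $c=2$ the score is $2/3$, above EGA's margin. EGA's separate staleness test could later demote a loud anchor, but it does not exclude cycles. Take $D=0$ and lower all profiles by $c$. The four anchors then have mean clipped excess $-c,-c/3,0,-c/3$ over passive, so the staleness null holds all the way round the cycle.

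## 7 LIMITATIONS AND CONCLUSION

Thm. 1(a) allows all bounded profiles. A given plant, filter class or dynamic range may permit fewer chains. The upper bounds hold under any such restriction. We do not classify the boundary case $\gamma=\gamma^*$. For Gaussian correlations outside Thm. 2(b), we have not proved full progress at margins between $\gamma^*$ and the bound in Thm. 2(c).

Within the stationary model, the direction of the ratchet is decided by one isoperimetric number. Under independent, redraw and strongly correlated Gaussian pairing, any margin above the resulting threshold guarantees long-run progress at the full certified rate.

## A PROOFS

### A.1 Notation and preliminaries

Let $N,N^*$ be independent standard normals, with distribution function $\Phi$. Put $N_i=N\cos(i\theta)+N^*\sin(i\theta)$. Consecutive $N_i$ have correlation $\rho$. By rotational symmetry,
$$\mathbb P(N_n\le0<N_0)=n\theta/2\pi\qquad\text{for }n\theta\le\pi.$$

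We use Borell's inequality in the following form (Borell, 1985; Mossel & Neeman, 2015). Under Gaussian pairing, measurable $f,g:\mathbb R^d\to[0,1]$ satisfy
$$\mathbb E f(\xi)g(\xi')\le\mathbb P\big(N_0\le\Phi^{-1}(\mathbb Ef),\ N_1\le\Phi^{-1}(\mathbb Eg)\big).\tag{3}$$

### A.2 Proof of Proposition 1

*Upper bounds.* The constant functions $f_i=i/n$ have cost at most $(1+1/n)^2/4$. Hence $w\le1/4$ for every $Q$.

For redraw pairing, use indicators of nested sets of measure $i/n$. The cost is at most $(1-\alpha)/n+\alpha(1+1/n)^2/4$, which tends to $\alpha/4$.

For Gaussian pairing, let $f_i$ indicate that the first coordinate is at most $\Phi^{-1}(i/n)$. The cost is at most $1/n+\sup_x\mathbb P(N_1\le x<N_0)$. Write $N_0=A+B$ and $N_1=A-B$, where $A,B$ are independent centered Gaussians. Given $B$, the event asks $A$ to lie in an interval of length $2B_+$ centered at $x$. The supremum is thus attained at $x=0$, where it equals $\theta/2\pi$.

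*Lower bounds.* Every sweep has a step with $\mathbb Ef_i\le\frac12\le\mathbb Ef_{i+1}$. If $Q\ge\alpha\,\mu\otimes\mu$, that step costs at least $\alpha(1-\mathbb Ef_i)\mathbb Ef_{i+1}\ge\alpha/4$. This covers independent and redraw pairing. In the Gaussian case, (3) shows that the step costs at least
$$\mathbb P\big(N_0>\Phi^{-1}(\mathbb Ef_i),\ N_1\le\Phi^{-1}(\mathbb Ef_{i+1})\big)\ge\theta/2\pi.\qquad∎$$

### A.3 The threshold

**Proof of Theorem 1(a).** Since $\gamma<\gamma^*$, some sweep $f_0,\dots,f_\ell$ has cost $\varepsilon\le(c-\gamma)/(2c)$. For $a\in\mathbb R$ and $D\ge0$, define
$$X_i=a-ic+(\ell c+D)\,\mathbf 1\{U<f_i(\xi)\}.\tag{4}$$
Then $X_0=a$ and $X_\ell=a+D$ almost surely. We have $X_i-X'_{i+1}\ge c$ unless $U\ge f_i(\xi)$ and $U'<f_{i+1}(\xi')$. That event has probability at most $\varepsilon$, so each score is at least $c(1-2\varepsilon)\ge\gamma$.

Given profiles $X,Y$, choose $a\le\inf X-c$ and $a+D\ge\sup Y+c$. Then $X,X_0,\dots,X_\ell,Y$ is a $\gamma$-chain of $\ell+2$ commits. ∎

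**Proof of Theorem 1(b).** The hypothesis gives $w>0$ and $(c-\gamma)/(2w)=c-v<c$. Fix $b\in(c-v,c]$, and let $r(x)=\min\{x_+/b,1\}$. For all real $x,y$,
$$(1-r(x))\,r(y)\le\frac{\min\{(b+y-x)_+,\ 2c\}}{2b}.\tag{5}$$
Indeed, the left side vanishes unless $x<b$ and $y>0$. In that case its two factors lie in $[0,1]$ and are at most $(b-x)/b$ and $y/b$. Their product is at most their average, and also at most $1\le c/b$.

Put $x_i=X_i-\sup X_0+i(c-b)$ and $f_i(\xi)=\mathbb E[r(x_i)\mid\xi]$. Then $f_0=0$. For $x=x_i$ and $y=x'_{i+1}$, the numerator in (5) equals $c-\psi_c(X_i-X'_{i+1})$. The private noises are independent, so
$$\mathbb E\big[(1-f_i(\xi))f_{i+1}(\xi')\big]\le\frac{c-\gamma}{2b}<w.$$
Thus $f_0,\dots,f_n$ is not a sweep, and $x_n<b$ with positive probability. This gives $\inf X_n\le\sup X_0+b-n(c-b)$. Letting $b\downarrow c-v$ proves the inequality and the bound on the number of commits. A cycle could be repeated indefinitely within a fixed range, so none exists. ∎

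**Proof of Corollary 1.** Taking $D=0$ in (4) gives cycles whose winning probabilities are all at least $1-\varepsilon$, for any $\varepsilon>w$.

Conversely, suppose a cycle wins every step with probability at least $p>1-w$. As $c\downarrow0$, each $M(X_i,X_{i+1})/c$ tends to $\mathbb E\,\mathrm{sign}(X_i-X'_{i+1})\ge2p-1>1-2w$. For small $c$ this contradicts Thm. 1(b). ∎

**Other scores.** Let $\psi$ be continuous, odd and nondecreasing, with supremum $c$. Multiply the cycle (4), with $D=0$, by a large constant. Its $\psi$-scores are then at least $c(1-2\varepsilon)-o(1)$, so cycles exist below $\gamma^*$.

Suppose a cycle has all scores above $\gamma^*$. Repeat it, and add $i\eta$ to its $i$th term. By uniform continuity, all scores stay above some $\gamma'>\gamma^*$ if $\eta>0$ is small. For a large even $n$ we have $X_n>t:=\sup X_0$ almost surely.

Add to each odd-numbered term an independent symmetric variable $V$ with $\mathbb P(V\le z)=(1+\psi(z)/c)/2$. Let $f_i(\xi)$ be the conditional probability, given $\xi$, that the resulting $i$th term exceeds $t$. This is a sweep. Each step involves exactly one copy of $V$, so it costs at most
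$$\mathbb P(V>X_i-X'_{i+1})\le(1-\gamma'/c)/2<w,$$
a contradiction. ∎

### A.4 An inequality on a window of levels

Call $\Gamma:[0,1]^2\to[0,\infty)$ *admissible with value $\kappa$* if:

- it is concave and 1-Lipschitz in each variable separately;
- $\Gamma(\frac12,\frac12)=\kappa\in(0,\frac12]$;
- $\Gamma(a,1)=\Gamma(1,a)=\beta a$ for all $a$, with $\beta\ge2\kappa+\kappa/(1-\kappa)$.

**Lemma 1.** *Let $\Gamma$ be admissible with value $\kappa$, and put $k=(1-\kappa)/2$. Let $F,G$ be the distribution functions of bounded variables with Huber locations $h_k$ equal to $k$ and $k+\kappa$, respectively. Then*
$$\int_0^1\big[F-G+\Gamma(G,1-F)\big]\,dt\ge\kappa.$$

*Proof.* The equations defining the two locations read
$$\int_0^{1-\kappa}(1-F)\,dt=\int_\kappa^1G\,dt=\frac{1-\kappa}2.\tag{6}$$
Let $p=1-F((1-\kappa)^-)$ and $q=G(\kappa)$. By monotonicity and (6), $p,q\le\frac12$. On $[0,1]$ define
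$$a(t)=\max\{G(t),q\},\qquad b(t)=\max\{1-F(t),p\}.$$
So $a=q$ before $\kappa$ and $a=G$ from $\kappa$ on. Likewise $b=1-F$ before $1-\kappa$ and $b=p$ from then on. By (6),
$$\int_0^1(a-q)=(1-\kappa)(\tfrac12-q),\qquad\int_0^1(b-p)=(1-\kappa)(\tfrac12-p).\tag{7}$$

The Lipschitz condition makes $1-a-b+\Gamma(a,b)$ nonincreasing in each variable. The integral in the lemma is therefore at least
$$\int_0^1\big[1-a-b+\Gamma(a,b)\big]=\kappa(1-p-q)+\int_0^1\Gamma(a,b).$$
It remains to show that $\int_0^1\Gamma(a,b)\ge\kappa(p+q)$.

Put $\lambda=2\kappa/(1-\kappa)$, so that $\lambda\le4\kappa$. We claim that on $[q,1]\times[p,1]$,
$$\Gamma(a,b)\ge4\kappa pq+\lambda\big[p(a-q)+q(b-p)\big].\tag{8}$$
The right side is affine and the left side is separately concave, so it suffices to check the four corners.

- At $(q,p)$, concavity and nonnegativity give $\Gamma(q,p)\ge2q\,\Gamma(\frac12,p)\ge4\kappa pq$.
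- At $(1,p)$, the right side is $p[4\kappa q+\lambda(1-q)]$. The bracket is nondecreasing in $q$, and equals $2\kappa+\lambda/2\le\beta$ at $q=\frac12$. So the right side is at most $\beta p=\Gamma(1,p)$.
- The corner $(q,1)$ is symmetric.
- At $(1,1)$, the right side is at most the sum of its values at the previous two corners. This is at most $\beta(p+q)\le\beta=\Gamma(1,1)$.

Integrating (8) and using (7),
$$\int_0^1\Gamma(a,b)\ge4\kappa pq+2\kappa\big[p(\tfrac12-q)+q(\tfrac12-p)\big]=\kappa(p+q).\qquad∎$$

**Lemma 2.** *Let $\Gamma$ be admissible with value $\kappa$, and fix $n\ge1$. Suppose that for all profiles $Z_0,\dots,Z_n$, with distribution functions $F_0,\dots,F_n$, and all $t$,*
$$\sum_{i<n}\mathbb P(Z_i\le t<Z'_{i+1})\ge F_0(t)-F_n(t)+\Gamma\big(F_n(t),1-F_0(t)\big).\tag{9}$$
*Then, with $k=(1-\kappa)c$, all profiles $X_0,\dots,X_n$ satisfy*
$$\sum_{i<n}M(X_i,X_{i+1})\le\max\{(n-2\kappa)c,\ h_k(X_0)-h_k(X_n)\}.$$

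*Proof.* Rescale so that $2c=1$. Put $Z_i=X_i+ic$ and $\varphi(z)=\min\{z_+,1\}$. Since $c-\psi_c(z)=\varphi(c-z)$,
$$L:=nc-\sum_{i<n}M(X_i,X_{i+1})=\sum_{i<n}\mathbb E\,\varphi(Z'_{i+1}-Z_i).$$
Let $\Delta=h_k(Z_n)-h_k(Z_0)=nc-h_k(X_0)+h_k(X_n)$. The claim is that $L\ge\min\{\kappa,\Delta\}$.

Add $\kappa-\Delta$ to $Z_n$ alone. As $\varphi$ is nondecreasing and 1-Lipschitz, this raises the sum by at most $(\kappa-\Delta)_+$. Next translate all the profiles together so that $h_k(Z_0)=k$ and $h_k(Z_n)=k+\kappa$. This leaves the sum unchanged. Now
$$\varphi(y-x)\ge\int_0^1\mathbf 1\{x\le t<y\}\,dt,$$
so (9) and Lemma 1 show that the modified sum is at least $\kappa$. Hence $L\ge\kappa-(\kappa-\Delta)_+=\min\{\kappa,\Delta\}$. ∎

### A.5 Proof of Theorem 2

**(a)** The function $\Gamma(a,b)=\alpha ab$ is admissible, with $\kappa=\alpha/4$ and $\beta=4\kappa$. Since $Q\ge\alpha\,\mu\otimes\mu$,
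$$\mathbb P(Z_0\le t<Z_1')=F_0(t)-F_1(t)+\mathbb P(Z_1'\le t<Z_0)\ge F_0(t)-F_1(t)+\alpha F_1(t)(1-F_0(t)).$$
This is (9) for $n=1$, and Lemma 2 gives (1).

To see that the clip is unique when $\alpha=1$, set $c=1$. Let $A,B$ be independent copies of a variable with $h_k(A)=0$, and take $X=\frac12+A$ and $Y'=-B$. The right side of (1) is then $\frac12$, and the left side is $\mathbb E\,\psi_1(\frac12+A+B)$.

*If $k<\frac34$*, let $A=2$ with probability $p<\frac12$, and $A=-kp/(1-p)$ otherwise. As $p\uparrow\frac12$, the left side tends to $\frac34+\frac14\psi_1(\frac12-2k)>\frac12$.

*If $k>\frac34$*, let $A$ have mean zero and take the values $-k$ and $\frac14$. Then $\frac12+A+B$ has mean $\frac12$, never exceeds $1$, and lies below $-1$ with positive probability. Clipping strictly raises its mean above $\frac12$.

**(b)** Fix $t$ and let $x_i=\Phi^{-1}(F_i(t))$. Apply (3) to the conditional probabilities of $\{Z_i\le t\}$ and $\{Z'_{i+1}\le t\}$ given their states. This yields
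$$\mathbb P(Z_i\le t<Z'_{i+1})\ge\mathbb P(N_i\le x_i,\ N_{i+1}>x_{i+1}).$$
If $N_0\le x_0$ and $N_n>x_n$, at least one of the events on the right occurs. Therefore
$$\sum_{i<n}\mathbb P(Z_i\le t<Z'_{i+1})\ge F_0(t)-F_n(t)+\mathbb P(N_n\le x_n,\ N_0>x_0).$$
This is (9) with
$$\Gamma(a,b)=\mathbb P\big(N_n\le\Phi^{-1}(a),\ -N_0\le\Phi^{-1}(b)\big),$$
the Gaussian copula with correlation $\tau=-\cos(n\theta)\in[0,1)$.

We check admissibility. The derivative
$$\partial_a\Gamma=\Phi\left(\frac{\Phi^{-1}(b)-\tau\,\Phi^{-1}(a)}{\sqrt{1-\tau^2}}\right)$$
lies in $[0,1]$ and is nonincreasing in $a$. By symmetry, $\Gamma$ is concave and 1-Lipschitz in each variable. Also $\beta=1$ and $\kappa=n\theta/2\pi\le7/24$, so
$$2\kappa+\frac{\kappa}{1-\kappa}\le\frac7{12}+\frac7{17}<1.$$
Lemma 2 now gives (2).

If $\rho\ge0.96$, then $\theta<17.5^\circ$. For $\theta\le15^\circ$, take $n=\lceil\pi/2\theta\rceil$. For $15^\circ<\theta<17.5^\circ$, take $n=6$. In both cases $90^\circ\le n\theta\le105^\circ$.

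**(c)** Here $\pi/2\le n\theta<\pi$, so the derivation of (9) and the concavity of $\Gamma$ remain valid. Concavity gives $\Gamma(a,b)\ge a\,\Gamma(1,b)=ab$. Thus (9) also holds with the admissible function $ab$, whose value is $\frac14$. Apply Lemma 2. ∎

### A.6 Proof of Corollary 2

Adjoin to the state a uniform block index shared by both measurements. The score for this enlarged pairing law is the average of the block scores.

Its width is $\alpha/(4m)$. For the upper bound, sweep the blocks one after another. A block on which consecutive functions are both $0$, or both $1$, costs nothing. For the lower bound, restrict any sweep to one block and use Prop. 1. Thm. 1 then gives the threshold.

Every block score is at most $c$. If their average exceeds $c(1-\alpha/(2m))$, each of them must exceed $c(1-\alpha/2)$. By (1), each block's Huber location falls by at least that block's score. Averaging over the blocks completes the proof. ∎
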